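# The Dimension Threshold for Location-Scale Adjustment of the Likelihood Root in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to a constant factor, the number of parameters at which the likelihood root $r$ can cease to be a shifted and rescaled normal variable. The setting is fixed-design logistic regression with bounded true log-odds and leverages of order $p/n$. If $p\le c\,n^{2/3}(\log n)^{1/3}$ for a small constant $c$, then for every such design $r$ is asymptotically normal after centring and scaling. Moreover, the modified root $r^\star$ is asymptotically affine in $r$, with coefficients that use the data only through the constrained fit. If $n^{2/3}(\log n)^{1/3}\le p=o(n/\log n)$, each conclusion fails for suitable designs. Every probability law is then the null limit of a rescaled $r$, even with bounded and asymptotically orthogonal covariates. In a second example, $r^\star$ is asymptotically proportional to $1/|r|$.

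## 1. Introduction

When the first-order $p$-value from a likelihood ratio test is inaccurate, the usual remedy is to shift or rescale the statistic. Bartlett correction and mean and variance adjustment both work in this way. They presume that the null distribution has the right shape, and that nuisance parameters disturb only its centre and spread. We ask how many nuisance parameters this presumption can tolerate.

Let $\theta=(\psi,\lambda)\in\mathbb R^p$, with $\psi$ scalar and true value $\theta_0=(\psi_0,\lambda_0)$, and let $l_{\rm p}$ be the profile log-likelihood from $n$ observations. The likelihood root and the modified likelihood root of Barndorff-Nielsen (1986) are
$$
r=\operatorname{sign}(\hat\psi-\psi_0)\big[2\{l_{\rm p}(\hat\psi)-l_{\rm p}(\psi_0)\}\big]^{1/2},\qquad r^\star=r+\frac1r\log\frac qr ,
$$
where $q$ is given in §2.1.

Tang and Reid (2022), extending Cakmak et al. (1998), show that $r^\star$ is itself a location-scale adjustment. For fixed $p$, in linear exponential and location-scale families, it is affine in $r$ up to $O_p(n^{-3/2})$, and polynomial in $r$ to higher order. For growing $p$, under further assumptions, they find that $r^\star-r$ is negligible when $p=o(n^{1/2})$; see also Tang and Reid (2020).

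Results for special designs suggest that the location-scale description might extend much further. In stratified models, modified likelihood inference is valid for $p=o(n^{3/4})$ (Sartori, 2003). In logistic regression with Gaussian covariates, $r^2$ has a rescaled chi-squared limit even when $p$ is a small fixed fraction of $n$ (Sur, Chen and Candès, 2019; Sur and Candès, 2019).

We study logistic regression with arbitrary fixed designs whose leverages are $O(p/n)$ and whose true log-odds are bounded. In this class the description extends exactly to the order
$$
\bar p_n=n^{2/3}(\log n)^{1/3}.
$$
Our main results are two examples, valid for every sequence $\bar p_n\le p=o(n/\log n)$.

- In the first, a deterministic multiple of $r$ converges to an arbitrary prescribed law. The covariates are bounded, $X^\top X/n$ approaches the identity, and every true success probability is $1/2$ or $3/4$.
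- In the second, $r^\star$ is asymptotically a multiple of $1/|r|$. No polynomial in $r$ of fixed degree, with coefficients determined by the constrained fit, approximates it.

We also prove that neither failure can occur in this class when $p\le c\bar p_n$ for a small constant $c$. Thus the logarithmic factor cannot be changed.

The closest positive results concern M-estimators in linear models. Mammen (1989) proves normality after bias correction when the maximal leverage $h$ satisfies $nh^3(\log n)^2\to0$. Lei, Bickel and El Karoui (2018) prove normality after centring and scaling for strongly convex losses, under further design conditions. They also give a non-normal example with $p$ proportional to $n$. We use their idea, which comes from Chatterjee (2009), of deducing normality from a small Hessian with respect to the data.

The exponent $2/3$ is also known in two other problems. One is the calibration of Wald $p$-values (Fan, Demirkaya and Lv, 2019). The other is the $\chi^2_p$ approximation for tests of the whole parameter vector (Portnoy, 1988; Chardon, Pathak and Zhivotovskiy, 2026; Naumov et al., 2026). Those results concern agreement with the nominal distribution, whereas we allow any centring and scaling. Our examples start from the incidental-parameter bias of Neyman and Scott (1948), and concentrate it on a small group of observations until it changes the shape of the distribution.

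We set out the model in §2 and prove the positive results in §3. The examples are in §4, and two supporting calculations are in §5.

### 1.1 Notation

Hats mark the full maximum likelihood fit, and tildes mark the fit constrained to $\psi=\psi_0$. The constrained estimate at a general $\psi$ is $\hat\theta_\psi$. We write $j_{\lambda\lambda}$ for the nuisance block of the observed information, $j_{\rm p}=-l_{\rm p}''$, and
$$
\gamma_k(\psi)=\frac{d^k}{d\psi^k}\log|j_{\lambda\lambda}(\hat\theta_\psi)| .
$$
Scalar functions and products act on vectors componentwise. The coordinate vectors are $e_i$, the column space of $X$ is $\operatorname{col}(X)$, and the operator and Frobenius norms are $\sigma_{\max}(\cdot)$ and $\|\cdot\|_F$. All probabilities are computed under $\theta_0$, and $Z$ is a standard normal variable.

## 2. Background and Assumptions

The responses $y_1,\dots,y_n\in\{0,1\}$ are independent, with
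$$
\Pr(y_i=1)=b'(\eta_i),\qquad b(s)=\log(1+e^s),\qquad \eta=X\theta=\psi x+V\lambda .
$$
The $n\times p$ matrix $X=(x,V)$ is deterministic and has rank $p\ge2$. Put $\eta^0=X\theta_0$. Let $P$ be the orthogonal projection onto $\operatorname{col}(X)$, and let $h=\max_iP_{ii}$.

**Assumption 1.** $\|\eta^0\|_\infty\le M$ for a constant $M$.

**Assumption 2.** $h\log n\to0$.

Assumption 1 keeps the true probabilities away from zero and one, and Assumption 2 excludes influential observations. We always have $h\ge p/n$, and we call the design *balanced* if $h=O(p/n)$. Nothing is assumed about the fitted model.

### 2.1 The Modified Root in Logistic Regression

The sufficient statistics are $u=x^\top y$ and $v=V^\top y$. In this model $q=t\rho$, where
$$
t=(\hat\psi-\psi_0)\,j_{\rm p}(\hat\psi)^{1/2},\qquad \rho=\big\{|j_{\lambda\lambda}(\hat\theta)|/|j_{\lambda\lambda}(\hat\theta_{\psi_0})|\big\}^{1/2}.
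$$
The decomposition of Pierce and Peters (1992) is
$$
r^\star=r+r_{np}+r_{inf},\qquad r_{np}=r^{-1}\log\rho,\qquad r_{inf}=r^{-1}\log(t/r).
$$
These terms are defined by continuity at $r=0$. We set $r=r^\star=0$ if an estimate does not exist.

The statistics are unchanged if we change the basis of $\operatorname{col}(V)$, add a vector of $\operatorname{col}(V)$ to $x$, or multiply $x$ by a positive number. In §3 and §5.1 we therefore take $\|x\|_2=1$ and $x\perp\operatorname{col}(V)$.

### 2.2 Location-Scale Adjustments

We consider two properties. The first is that, for some constants $\mu_n$ and $\sigma_n>0$,
$$
(r-\mu_n)/\sigma_n\xrightarrow{d}Z. \tag{1}
$$
The second is that, for some functions $A_n$ and $B_n$,
$$
r^\star=A_n(v)+B_n(v)\,r+o_p(1). \tag{2}
$$
In both cases the coefficients may depend on $X$ and $\theta_0$.

Property (2) would be empty if its coefficients could be arbitrary functions of $y$. Depending on the data through $v$ is the same as depending on the constrained fit. The coefficients of Tang and Reid (2022) are evaluated at $\hat\theta$. For fixed $p$, expanding them about $\hat\theta_{\psi_0}$ changes only the slope and the $O_p(n^{-3/2})$ remainder, which puts their result in the form (2).

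### 2.3 A Truncated Likelihood

For $L\ge1$, choose a smooth map $\omega_L:\mathbb R\to[-L-1,L+1]$ that is the identity on $[-L,L]$, with each derivative bounded independently of $L$. Let $\bar b$ agree with $b$ on $[-L,L]$ and satisfy $\bar b''=b''\circ\omega_L$. Then
$$
e^{-L-1}/4\le\bar b''\le1/4,
$$
and each higher derivative of $\bar b$ is bounded independently of $L$.

The truncated log-likelihood $y^\top\eta-\sum_i\bar b(\eta_i)$ is strongly concave. Its full and constrained maximizers therefore exist, and are smooth, for all $y\in\mathbb R^n$. If both fitted predictors lie in $[-L,L]^n$, they solve the original score equations, and truncation leaves $r$ and $r^\star$ unchanged.

Let $U$ have orthonormal columns spanning a subspace $S\subseteq\operatorname{col}(X)$. For a diagonal matrix $W$ with entries at least $w_{\min}>0$, put $H=U(U^\top WU)^{-1}U^\top$. Since $\|Pe_i\|_2^2\le h$, every $s\in\operatorname{col}(X)$ satisfies the first bound below, and $H$ satisfies the others:
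$$
\|s\|_\infty\le h^{1/2}\|s\|_2,\qquad \sigma_{\max}(H)\le\frac1{w_{\min}},\qquad \|He_i\|_2\le\frac{h^{1/2}}{w_{\min}},\qquad H_{ii}\le\frac h{w_{\min}}. \tag{3}
$$

## 3. $r$ and $r^\star$ below the Threshold

We first bound the fitted log-odds. The bound must allow them to diverge, and it cannot afford to lose a logarithm.

**Lemma 3.1.** *Under Assumptions 1 and 2 there is a constant $C_M$ such that, with probability tending to one, both estimates exist and*
$$
\max(\|\hat\eta\|_\infty,\|\tilde\eta\|_\infty)\le C_M(1+nh^3).
$$

*Proof.* Take $S=\operatorname{col}(X)$ for the full fit and $S=\operatorname{col}(V)$ for the constrained fit. In either case the predictor ranges over $\eta^0+S$. We use the truncated likelihood with $L\ge M+2$. Constants $C$ depend only on $M$.

Form $H$ with $W=\operatorname{diag}b''(\eta^0)$, and let $\xi=H\{y-b'(\eta^0)\}$. Hoeffding's inequality and (3) give
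$$
\|\xi\|_\infty=o_p(1),\qquad E\|\xi\|_4^4\le Cnh^2 .
$$
By (3), the convex function $y\mapsto\|\xi\|_4$ is Lipschitz with constant $Ch^{1/4}$. A convex $a$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $a^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.17). Hence, with probability tending to one,
$$
h\|\xi\|_4^4\le C(1+nh^3). \tag{4}
$$

Write the fit as $\eta^0+\xi+\zeta$ with $\zeta\in S$, and put $R=\bar b'(\eta^0+\xi)-b'(\eta^0)-W\xi$. When $\|\xi\|_\infty\le1$ we have $|R_i|\le\xi_i^2$. The vector $y-b'(\eta^0)-W\xi$ is orthogonal to $S$, so the score equation gives
$$
\zeta^\top\{\bar b'(\eta^0+\xi+\zeta)-\bar b'(\eta^0+\xi)\}=-\zeta^\top R .
$$
Let $\Sigma=\sum_i\min(\zeta_i^2,|\zeta_i|)$. The left side is at least $b''(M+2)\Sigma$. Splitting the right side according to whether $|\zeta_i|\le1$ gives
$$
b''(M+2)\,\Sigma\le\Sigma^{1/2}\|\xi\|_4^2+\Sigma\,\|\xi\|_\infty^2 .
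$$
Thus $\Sigma\le C\|\xi\|_4^4$ with probability tending to one.

If $\|\zeta\|_\infty>1$, then $\|\zeta\|_\infty^2\le h\|\zeta\|_2^2\le h\|\zeta\|_\infty\Sigma$. In all cases, therefore, $\|\zeta\|_\infty\le\max(1,h\Sigma)$, and (4) gives the stated bound for the truncated fits. Neither the event nor the constant depends on $L$. Taking $L$ larger than the bound completes the proof. ∎

**Theorem 3.2.** *There is $c=c(M)>0$ such that, under Assumption 1 and the condition $nh^3\le c\log n$, property (1) holds.*

For some designs $v$ determines $y$. We therefore prove (2) in a form that is uniform over real values of $u$. Recall that $\|x\|_2=1$, so the observed $u$ has variance at most $1/4$.

**Theorem 3.3.** *Let $0<\varepsilon<1/2$. There is $c=c(M,\varepsilon)>0$ with the following property. Under Assumption 1 and the condition $nh^3\le c\log n$, there are functions $A_n,B_n$ such that, with probability tending to one,*
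$$
|r^\star-A_n(v)-B_n(v)\,r|\le h^{1/2-\varepsilon}
$$
*for the statistics computed from the observed $v$ and any real $u$ with $|u-E(x^\top y)|\le\log n$. In particular, property (2) holds.*

For balanced designs, the leverage condition is satisfied when $p$ is at most a small multiple of $\bar p_n$.

*Proof of Theorems 3.2 and 3.3.* For Theorem 3.2 take $\varepsilon=1/4$. We may assume $c\le1$, so that $h\le n^{-1/4}$ for large $n$.

Truncate at $L=\varepsilon'\log n$, and write $a\preceq a'$ when $a\le Ce^{CL}a'$ for an absolute constant $C$. Choose $\varepsilon'$ so small that each of the finitely many factors $Ce^{CL}(\log n)^3$ arising below is eventually at most $h^{-\varepsilon}$. Then choose $c$ so that the bound in Lemma 3.1 is eventually at most $L-1$. We work with the truncated statistics, which equal the original ones with probability tending to one.

Let $\eta(\psi,y)$ be the constrained fitted predictor, and let $z=\partial\eta/\partial\psi$. Write $\partial^k$ for any $k$-fold derivative in $(\psi,y)$ along unit vectors. Lemma 5.1 gives, for all $(\psi,y)$,
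$$
\begin{gathered}
1\preceq j_{\rm p}\le\tfrac14,\qquad \|\partial^kz\|_2+|\partial^kj_{\rm p}|+|\partial^{k+1}\hat\psi|\preceq h^{k/2}\quad(k=0,1,2),\\
\|\nabla_yz\|_F\preceq h^{1/2},\qquad |\gamma_k|\preceq n^{1/2}h^{(k+1)/2}\quad(k=1,2,3).
\end{gathered}\tag{5}
$$
Put $\tau=\hat\psi-\psi_0$. Integration by parts gives $r^2/2=\int_0^\tau s\,j_{\rm p}(\psi_0+s)\,ds$, and hence
$$
r=\tau J^{1/2},\qquad J=2\int_0^1s\,j_{\rm p}(\psi_0+s\tau)\,ds. \tag{6}
$$

**Normality of $r$.** The envelope identity gives $\nabla_y(r^2/2)=\hat\eta-\tilde\eta$. Therefore
$$
\Psi:=\nabla_yr=J^{-1/2}\int_0^1z(\psi_0+s\tau,y)\,ds .
$$
This holds where $\tau\ne0$, and everywhere by continuity. The Jacobian of $\Psi$ is $J^{-1/2}\int_0^1\nabla_yz\,ds$ plus two matrices of rank one, which come from differentiating $\tau$ and $J$. By (5) and the chain rule,
$$
\|\nabla_y\Psi\|_F\preceq h^{1/2},\qquad\|\partial^2\Psi\|_2\preceq h .
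$$
Since $\Psi$ depends on $y$ only through $Py$, and $\|Pe_i\|_2^2\le h$, it follows that
$$
|\partial^3r/\partial y_i^3|\le\|\partial^2\Psi/\partial y_i^2\|_2\preceq h^2 .
$$

Let $D_iG$ be the change in a function $G(y)$ when $y_i$ is switched from 0 to 1. The Efron–Stein inequality gives $\operatorname{Var}G\le\frac14\sum_iE(D_iG)^2$. Apply it to the coordinates of $\Psi$, expanding each difference about the observed $y$. With $g=E\Psi$, we obtain
$$
E\|\Psi-g\|_2^2\preceq E\|\nabla_y\Psi\|_F^2+nh^4\preceq h+nh^4 .
$$
Next apply it to $r-g^\top y$, expanding to one further order:
$$
\operatorname{Var}(r-g^\top y)\preceq E\|\Psi-g\|_2^2+E\sum_i\Big(\frac{\partial^2r}{\partial y_i^2}\Big)^2+nh^4\preceq h+nh^4 .
$$
Because $nh^4\le h\log n$, this variance tends to zero.

We have $x^\top z=1$ and $J\le1/4$, so $\|g\|_2\ge x^\top g\ge2$. Put $\sigma_n^2=\operatorname{Var}(g^\top y)$, which is at least $b''(M)\|g\|_2^2$. Since $g\in\operatorname{col}(X)$, (3) gives $\|g\|_\infty/\sigma_n\to0$. Lindeberg's theorem now proves (1), with $\mu_n$ the mean of the truncated root.

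**Linearity of $r^\star$.** Fix $v$. The functions $j_{\rm p}(\cdot)$ and $\gamma_k(\cdot)$ do not involve $u$, so $r$ and
$$
r_{np}=\frac1{2J^{1/2}}\int_0^1\gamma_1(\psi_0+s\tau)\,ds
$$
are functions of $\tau$ alone. We have $dr/d\tau=j_{\rm p}(\hat\psi)J^{-1/2}$, so (5) gives
$$
1\preceq\frac{dr}{d\tau}\preceq1,\qquad\Big|\frac{d^2r}{d\tau^2}\Big|\preceq h^{1/2},\qquad\Big|\frac{dr_{np}}{d\tau}\Big|\preceq n^{1/2}h^{3/2},\qquad\Big|\frac{d^2r_{np}}{d\tau^2}\Big|\preceq n^{1/2}h^2 .
$$
Thus $r_{np}$ is a function of $r$ with $|d^2r_{np}/dr^2|\preceq n^{1/2}h^2$. By (5) and (6) we also have $|j_{\rm p}(\hat\psi)-J|\preceq h^{1/2}|\tau|$, so
$$
|r_{inf}|=\frac{|\log\{j_{\rm p}(\hat\psi)/J\}|}{2|\tau|J^{1/2}}\preceq h^{1/2}.
$$

Let $A_n(v)+B_n(v)r$ be the tangent to $r+r_{np}$ at the point where $u=E(x^\top y)$. Since $dr/du=J^{-1/2}\preceq1$, over the stated range of $u$ we have
$$
|r^\star-A_n(v)-B_n(v)r|\preceq h^{1/2}+n^{1/2}h^2(\log n)^2\preceq h^{1/2}(\log n)^3 .
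$$

It remains to remove the truncation over this whole range. The observed $u$ belongs to the range with probability tending to one. Varying $u$ leaves $\tilde\eta$ fixed, while (3) and (5) give $\|d\hat\eta/du\|_\infty\preceq h^{1/2}$. So $\hat\eta$ moves by $o(1)$ in the supremum norm, and both fits stay in $[-L,L]^n$. ∎

**Remark 1.** These theorems concern shape. They do not assert that $r^\star$ is standard normal in this range, or that the explicit coefficients of Tang and Reid (2022) remain accurate.

## 4. $r$ and $r^\star$ above the Threshold

The designs in the next two theorems have $\psi_0=0$, and all their true success probabilities are $1/2$ or $3/4$. They satisfy $h\le11p/n$ for large $n$, so they are balanced and satisfy Assumptions 1 and 2. Both estimates exist with probability tending to one.

**Theorem 4.1.** *Let $\bar p_n\le p=o(n/\log n)$, and let $\mathcal L$ be any probability law on $\mathbb R$. There are designs with the properties above, and constants $\sigma_n>0$, such that*
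$$
\max_{i,j}|X_{ij}|\le9,\qquad\sigma_{\max}(X^\top X/n-I)\to0,\qquad r/\sigma_n\xrightarrow{d}\mathcal L .
$$

**Theorem 4.2.** *Let $\bar p_n\le p=o(n/\log n)$ and $\delta\in\mathbb R$. There are designs with the properties listed at the start of this section, and constants $\sigma_n\to\infty$, for which the following hold.*

*(a) The conditional law of $r/\sigma_n$ given $v$ converges weakly, in probability, to the law of*
$$
T=\operatorname{sign}(Z+\delta)\,|Z+\delta|^{1/2}.
$$

*(b) The modified root satisfies*
$$
r^\star=-\frac{\delta\,\sigma_n^2}{2|r|}+o_p(\sigma_n).
$$

*(c) Suppose $\delta\neq0$. If $\Pi_n$ are polynomials of bounded degree whose coefficients are functions of $v$, then $\sigma_n/|r^\star-\Pi_n(r)|=O_p(1)$. In particular, $|r^\star-\Pi_n(r)|\to\infty$ in probability.*

Both examples use the same mechanism. A nuisance parameter enters a large stratified sample with a small coefficient, and enters two cells of size $m\asymp n/p$ with coefficient $-1$. The bias in the stratified sample drives the constrained fitted log-odds in these cells down by an amount of order $p^3/n^2$. Once this exceeds $\frac12\log m$, the fitted counts are smaller than the sampling noise in the observed counts. The profile log-likelihood for the contrast between the cells is then approximately piecewise linear.

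*Proof of Theorems 4.1 and 4.2.*

**The common construction.** A *cell* is a group of observations with the same covariates. Put $m=\lfloor n/(10p)\rfloor$, and let $K$ be an integer in $[p/3,p]$, to be specified. The range of $p$ gives $m/\log K\to\infty$ and $K/m\to\infty$. Since $m\le n^{1/3}$ and $n^2\log n\le p^3$, it also gives $96m^2\log m\le0.32p\le K$.

We may therefore choose $f\in(2,4]$ with $(f-2)/f^2=12m^2(\log m)/K$. Define
$$
\Delta=\frac{(f-1)K}{12f^2m^2}=\frac{f-1}{f-2}\log m,\qquad \Delta_1=\Delta-\tfrac12\log m=\frac{f}{2(f-1)}\,\Delta. \tag{7}
$$
Then $\Delta\ge\frac32\log m$ and $\Delta_1\ge\Delta/2$. Also $\Delta\asymp p^3/n^2$, so $\log n=O(\Delta)$ and $\Delta=o(n)$. The particular value of $f$ serves to cancel a term linear in $r$ in Theorem 4.2(b).

A *stratified block* consists of the following cells:

- $2K$ cells of size $m$, with log-odds $\beta+\phi\pm\alpha_j$ for $j=1,\dots,K$;
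- one cell of size $2Km$, with log-odds $\beta-\phi$.

The true values are $\beta=\log3$ and $\phi=\alpha_j=0$. Let $Q(\phi)$ be the block's log-likelihood maximized over $(\alpha,\beta)$. Let $\Gamma(\phi)$ be the log-determinant of the information for $(\alpha,\beta)$ at that maximum. By Lemma 5.2, uniformly for $m\phi$ in bounded sets,
$$
Q'=\frac K4\{1-3m\phi+o_p(1)\},\qquad Q''=-\frac{3Km}4\{1+o_p(1)\},\qquad\Gamma'=-\frac K2\{1+o_p(1)\}. \tag{8}
$$

Both designs contain a stratified block with $\phi=4fm\vartheta/K$. They also contain two *main cells* of size $m$, with log-odds $\chi-\vartheta$ and $-\chi-\vartheta$. The true values are $\chi=\vartheta=0$. Let $Y_\pm$ be the numbers of successes in the main cells, and put
$$
\pi_\pm=b'(\pm\chi-\vartheta),\qquad Z_n=(Y_+-Y_-)/(m/2)^{1/2}\xrightarrow{d}Z .
$$
After maximizing over $(\alpha,\beta)$, these observations contribute $F(\vartheta)+m(\pi_++\pi_-)$ to the score for $\vartheta$, where
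$$
F(\vartheta)=\frac{d}{d\vartheta}Q(4fm\vartheta/K)-(Y_++Y_-).
$$
The function $F$ is decreasing. By (7) and (8), uniformly for $|\vartheta|\le5\Delta$,
$$
F(\vartheta)=(f-1)m\{1-\vartheta/\Delta+o_p(1)\},\qquad F'(\vartheta)=-\frac{(f-1)m}{\Delta}\{1+o_p(1)\}. \tag{9}
$$

Each completed design will have full rank. With probability tending to one, every cell will contain both a success and a failure. On that event the log-likelihood tends to $-\infty$ in every direction, so all the maximizers below exist.

**An arbitrary limit law.** Take $K=p-4$. Fix numbers $c_1<\dots<c_\ell$ in $(-1/3,1/3)$, and numbers $a_0<\dots<a_\ell$ with $a_0=-a_\ell$. Complete the design as follows.

- For $j=1,\dots,\ell$, add a cell of size $g_j=\lfloor(a_j-a_{j-1})(m/2)^{1/2}\rfloor$ with log-odds $\chi-c_j\vartheta$. Let $Y_j$ be its number of successes.
- Put the remaining $N\ge n/2$ observations in a final cell with log-odds $\psi-\nu\chi$, where $\nu=2(N\Delta)^{-1/2}$.

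The $p$ parameters are $\psi,\chi,\vartheta,\beta,\alpha_1,\dots,\alpha_K$.

Let $\Lambda(\chi)$ be the log-likelihood without the final cell, maximized over $(\vartheta,\beta,\alpha)$. It is concave. The $\ell$ small cells add only $O(m^{1/2})$ to the score for $\vartheta$. For small fixed $\varepsilon>0$, (9) shows that this score changes sign between $(1-\varepsilon)\Delta$ and $(1+\varepsilon)\Delta$ for all $|\chi|\le\Delta/3$, with probability tending to one. Hence the maximizer satisfies $\vartheta_\chi=\Delta\{1+o_p(1)\}$ uniformly in that range. There, with probability tending to one, $m\pi_\pm\le me^{-\Delta/2}\le m^{1/4}$.

The derivative of $\Lambda$ is
$$
\Lambda'(\chi)=Y_+-Y_--m(\pi_+-\pi_-)+\sum_{j=1}^\ell\{Y_j-g_jb'(\chi-c_j\vartheta_\chi)\}.
$$
Fix $s\in[-1/3,1/3]$ different from every $c_j$, and let $j(s)=\#\{j:c_j<s\}$. We have $Y_j=g_j/2+o_p(m^{1/2})$. Since $\Delta\to\infty$, we also have $b'(s\Delta-c_j\vartheta_{s\Delta})=1\{c_j<s\}+o_p(1)$. Therefore
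$$
\Lambda'(s\Delta)=(m/2)^{1/2}\{Z_n-a_{j(s)}+o_p(1)\}. \tag{10}
$$

Let $l_0$ be the log-likelihood of the final cell as a function of its log-odds. Its maximizer is $\hat s=O_p(N^{-1/2})$. The full estimate $\hat\chi$ maximizes $\Lambda$, and $\hat\psi=\hat s+\nu\hat\chi$.

The constrained estimate $\tilde\chi$ maximizes the concave function $\Lambda(\chi)+l_0(-\nu\chi)$. For $|\chi|\le\Delta/3$, the derivative of the added term is $O_p(\nu N^{1/2}+N\nu^2\Delta)=O_p(1)$. The derivative of the constrained objective thus also satisfies (10). Taking $s=c_j\pm\varepsilon$ shows that, on the event $E_j=\{a_{j-1}<Z_n<a_j\}$,
$$
\hat\chi/\Delta=c_j+o_p(1),\qquad\tilde\chi/\Delta=c_j+o_p(1).
$$

The two maximizing properties give
$$
l_0(\hat s)-l_0(-\nu\tilde\chi)\le r^2/2\le l_0(\hat s)-l_0(-\nu\hat\chi).
$$
Here $\nu\Delta\to0$, $\hat s=o_p(\nu\Delta)$, and $l_0''=-Nb''$ with $b''(0)=1/4$. On $E_j$, both bounds are therefore
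$$
\frac N8(\nu\Delta)^2\{c_j^2+o_p(1)\}=\frac\Delta2\{c_j^2+o_p(1)\}.
$$
Also $\hat\psi=\nu\Delta\{c_j+o_p(1)\}$ on $E_j$. It follows that
$$
r/\Delta^{1/2}=c_j+o_p(1)\quad\text{on }E_j. \tag{11}
$$

We next normalize the design. The columns for $\alpha_j$, $\beta$ and $\psi$ have squared lengths $2m$, $4Km$ and $N$. Those for $\vartheta$ and $\chi$ have squared length $2m\{1+o(1)\}$, because $m^2/K\to0$ and $N\nu^2\to0$. Only two inner products of distinct columns can be nonzero. That of $\vartheta$ and $\chi$ is $O(m^{1/2})$, and that of $\chi$ and $\psi$ is $-2(N/\Delta)^{1/2}$.

Scale each column to have squared length $n$. Then $X^\top X/n-I\to0$ in operator norm. Each row has squared length at most $\{1+o(1)\}n/m=\{10+o(1)\}p$, so $h\le11p/n$ eventually.

Each row has at most three nonzero nuisance entries. Multiply $V$ on the right by the orthogonal discrete cosine matrix, whose entries are at most $\{2/(p-1)\}^{1/2}$ in modulus. The new entries are at most $60^{1/2}+o(1)$ in modulus, and the entries of $x$ are at most $2^{1/2}$. These changes do not affect $r$.

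Finally, fix an integer $i\ge2$ and a finitely supported law within Lévy distance $1/i$ of $\mathcal L$. Write its atoms as $Rc_j$, with $R>0$ and $|c_j|<1/3$. Choose the $a_j$ so that $\Pr(a_{j-1}<Z<a_j)$ is $1-1/i$ times the mass of the $j$th atom. By (11), there is $n_i$ such that for all $n\ge n_i$:

- the law of $Rr/\Delta^{1/2}$ is within Lévy distance $3/i$ of $\mathcal L$;
- the bounds on the entries and on $h$ hold;
- both $\sigma_{\max}(X^\top X/n-I)$ and the probability that an estimate fails to exist are at most $1/i$.

Take the $n_i$ increasing, and use the $i$th design for $n_i\le n<n_{i+1}$. This proves Theorem 4.1.

**A reciprocal relation between $r^\star$ and $r$.** Return to the common construction, with $K=\lfloor(p-5)/2\rfloor$ and with $\psi=\chi$ as the parameter of interest. Add a second stratified block, with its own $(\alpha,\beta)$ and with
$$
\phi=\nu\psi,\qquad\nu=2\delta(2m)^{1/2}/K .
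$$
Denote its functions by $Q_2$ and $\Gamma_2$.

So far we have used $2K+4$ parameters and at most $0.4n$ observations. Divide the remaining observations nearly equally among $p-2K-4\in\{1,2\}$ cells. Give each of these cells its own free log-odds, with true value zero. They affect neither $r$ nor $r^\star$. Every cell has size at least $m$, and $\operatorname{col}(X)$ lies in the span of the cell indicators. Hence $h\le1/m\le11p/n$ for large $n$.

Put $S_n=Z_n+\delta$, so that $|S_n|$ and $1/|S_n|$ are $O_p(1)$. For $|\psi|\le5\Delta$ we have $m\nu\psi=O(m^{-1/2})$. By (8), uniformly in this range,
$$
l_{\rm p}'(\psi)=(m/2)^{1/2}\{S_n+o_p(1)\}-m(\pi_+-\pi_-). \tag{12}
$$
Here $\pi_\pm$ are evaluated at the solution $\vartheta_\psi$ of $F(\vartheta)=-m(\pi_++\pi_-)$. The inequalities that follow hold with probability tending to one.

By (9), the zero $\vartheta^0$ of $F$ is $\Delta\{1+o_p(1)\}$, and $F(4\Delta)<-2m$. Hence, uniformly in $\psi$,
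$$
\vartheta^0<\vartheta_\psi<4\Delta,\qquad\vartheta_\psi-\vartheta^0=\frac{\Delta}{f-1}(\pi_++\pi_-)\{1+o_p(1)\}. \tag{13}
$$
We have $\pi_\pm\le\exp(\pm\psi-\vartheta^0)$. So $\min(\pi_+,\pi_-)=o_p(m^{-1/2})$ uniformly in $\psi$, and for each fixed $\varepsilon\in(0,1)$,
$$
\max(\pi_+,\pi_-)=o_p(m^{-1/2})\quad\text{uniformly for }|\psi|\le(1-\varepsilon)\Delta_1. \tag{14}
$$

At $\psi=\pm5\Delta$ we have $\pi_\pm\ge1/2$, so (12) shows that $|\hat\psi|<5\Delta$. At $\psi=0$, (12) and (14) show that $\hat\psi$ has the sign of $S_n$. The equation $l_{\rm p}'(\hat\psi)=0$ now reads
$$
b'(|\hat\psi|-\hat\vartheta)=(2m)^{-1/2}\{|S_n|+o_p(1)\}.
$$
Combining this with (13) and (14) gives
$$
\hat\vartheta-\tilde\vartheta=\frac{\Delta\{|S_n|+o_p(1)\}}{(f-1)(2m)^{1/2}},\qquad|\hat\psi|=\hat\vartheta-\tfrac12\log m+O_p(1)=\Delta_1\{1+o_p(1)\}. \tag{15}
$$

Set $\sigma_n^2=(2m)^{1/2}\Delta_1$. Concavity gives $r^2/2\le|l_{\rm p}'(0)\hat\psi|$. For a matching lower bound, integrate (12) from zero towards $\hat\psi$ over the range in (14), and let $\varepsilon\to0$. Thus
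$$
r/\sigma_n=\operatorname{sign}(S_n)|S_n|^{1/2}+o_p(1). \tag{16}
$$
The statistic $v$ is a function of $Y_++Y_-$ and the responses outside the main cells. Given these, $Y_+$ is hypergeometric, and $(Y_++Y_-)/(2m)\to1/2$ in probability. The normal limit for the hypergeometric law shows that $Z_n$ is conditionally asymptotically standard normal, in probability. Together with (16), this proves (a).

For (b), taking Schur complements gives
$$
\log|j_{\lambda\lambda}(\hat\theta_\psi)|=\Gamma(4fm\vartheta_\psi/K)+\Gamma_2(\nu\psi)+\log\{-F'(\vartheta_\psi)+mw_++mw_-\}+\text{const},
$$
where $w_\pm=\pi_\pm(1-\pi_\pm)$. By (9), the third term is $O_p(\log n)=o_p(\sigma_n^2)$. Using (8), then (15), and then the last identity in (7), we obtain
$$
\begin{aligned}
2\log\rho&=-2fm(\hat\vartheta-\tilde\vartheta)-\delta(2m)^{1/2}\hat\psi+o_p(\sigma_n^2)\\
&=-\sigma_n^2\{2|S_n|+\delta\operatorname{sign}(S_n)+o_p(1)\}.
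\end{aligned}
$$
By (16), therefore,
$$
r_{np}=-r-\frac{\delta\sigma_n^2}{2|r|}+o_p(\sigma_n).
$$

To control $r_{inf}$, note that at the full fit
$$
j_{\rm p}(\hat\psi)=\min_a\{-F'a^2+mw_+(1-a)^2+mw_-(1+a)^2\}-\nu^2Q_2''.
$$
Here $-F'\ge1/n$, $m\max(w_+,w_-)\ge1$ and $Q_2''\le0$, so $j_{\rm p}(\hat\psi)\ge1/(2n)$. Also $j_{\rm p}\le\|x\|_2^2/4\le n$. Hence $\log(t/r)=O_p(\log n)$, and $r_{inf}=o_p(\sigma_n)$. This proves (b).

For (c), let $d$ bound the degrees. Suppose that $|r^\star-\Pi_n(r)|\le\varepsilon\sigma_n$. By (b), outside an event of vanishing probability, $r/\sigma_n$ then lies in
$$
\mathcal E=\big\{s\ne0:\big|\delta/(2|s|)+\Pi(s)\big|\le2\varepsilon\big\},\qquad\Pi(s)=\Pi_n(\sigma_ns)/\sigma_n .
$$
This set is determined by $v$, and is a union of a bounded number of intervals. By (a), its conditional probability differs by $o_p(1)$ from its probability under the law of $T$. That law has a bounded density.

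Fix $R>0$. The polynomial $\delta/2+s\Pi(s)$ equals $\delta/2$ at zero, and has modulus at most $2\varepsilon R$ on $\mathcal E\cap[0,R]$. The Remez inequality implies that the supremum of a polynomial of degree at most $d+1$ on $[0,R]$, in modulus, is at most $(4R/a)^{d+1}$ times its supremum on any subset of measure $a$ (Borwein and Erdélyi, 1995, §5.1). Hence $\mathcal E\cap[0,R]$ has measure at most
$$
4R\,(4\varepsilon R/|\delta|)^{1/(d+1)} .
$$
The same bound holds on $[-R,0]$. Letting $n\to\infty$, then $\varepsilon\to0$, and then $R\to\infty$ proves (c). ∎

**Remark 2.** In the second design, $\|\tilde\eta\|_\infty\ge\Delta\{1+o_p(1)\}$ and $\Delta\asymp nh^3$. So Lemma 3.1 has the right order throughout $\bar p_n\le p=o(n/\log n)$. The examples do not contradict Tang and Reid (2022), who assume that the fitted information is well conditioned. In regression this amounts to conditions on the Gram matrix and on the fitted variances. Lemma 3.1 supplies the lower bound on those variances when $nh^3=O(1)$. In our examples some of them tend to zero.

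**Remark 3.** Theorem 4.1 rules out a general correction by deterministic centring and scaling. It also shows that a rescaled likelihood ratio statistic can have any limit law on $[0,\infty)$. The density of $T$ vanishes at zero, so Theorem 4.2(a) rules out conditional normality even when the centre and scale may depend on $v$. The testing problem itself need not be hard: in the second design, Fisher's exact test on the two main cells is valid.

**Corollary 1.** *Consider sequences of logistic regressions with $\max_{i,j}|X_{ij}|\le9$, $\sigma_{\max}(X^\top X/n-I)\to0$ and $\|\eta^0\|_\infty\le\log3$. There is an absolute constant $c>0$ such that the following hold.*

*(i) If $p\le c\bar p_n$, every nondegenerate limit law of $(r-\mu_n)/\sigma_n$, with $\mu_n$ and $\sigma_n$ deterministic, is normal.*

*(ii) If $\bar p_n\le p=o(n/\log n)$, every probability law on $\mathbb R$ is such a limit for some sequence in the class.*

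*Proof.* These designs have $h\le82p/n$ eventually. Part (i) follows from Theorem 3.2 and the convergence of types theorem. Part (ii) is Theorem 4.1. ∎

We have not determined the best constant in the threshold.

## 5. Additional Proof Details

### 5.1 Order of the Derivatives in §3

We use the truncated likelihood and the notation of §3. Put $w=\bar b''\{\eta(\psi,y)\}$ and $W=\operatorname{diag}(w)$, and form $H$ with $S=\operatorname{col}(V)$. Constants in $\preceq$ may depend on the order of differentiation.

**Lemma 5.1.** *The bounds (5) hold for all $\psi\in\mathbb R$ and $y\in\mathbb R^n$.*

*Proof.*

**The fitted predictor.** The fit satisfies $\eta-\psi x\in S$ and $\bar b'(\eta)-y\perp S$. Differentiating gives
$$
z=x-HWx,\qquad\nabla_y\eta=H .
$$
We claim that, for each $k\ge1$,
$$
\|\partial^k\eta\|_2+\|\partial^kw\|_2\preceq h^{(k-1)/2},\qquad\|\partial^k\eta\|_\infty+\|\partial^kw\|_\infty\preceq h^{k/2}. \tag{17}
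$$
All derivatives of $\eta$ lie in $\operatorname{col}(X)$. For $\eta$, the second bound therefore follows from the first by (3). The case $k=1$ follows from the formulas for $z$ and $\nabla_y\eta$.

For $k\ge2$ we have $\partial^k\eta\in S$, and Faà di Bruno's formula gives
$$
\partial^k\eta=-H\sum_{\mathcal P:\,|\mathcal P|\ge2}\bar b^{(|\mathcal P|+1)}(\eta)\prod_{I\in\mathcal P}\partial_I\eta .
$$
The sum is over partitions of the $k$ directions. In each product, bound one factor in the Euclidean norm and the rest in the supremum norm. This proves (17) for $\eta$ by induction. The same expansion of $\bar b''(\eta)$ proves it for $w$.

With $S=\operatorname{col}(X)$, the argument applies to the full fit $\hat\eta(y)$. This gives the bounds for $\hat\psi=x^\top\hat\eta$.

**The profile information.** Since $Wz\perp S$ and $z-x\in S$,
$$
j_{\rm p}=x^\top Wz=z^\top Wz=\min_{s\in S}(x-s)^\top W(x-s).
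$$
As $x$ is a unit vector orthogonal to $S$, this lies between $\min_iw_i$ and $1/4$. Leibniz's rule applied to $x^\top Wz$, together with (17), gives $|\partial^kj_{\rm p}|\preceq h^{k/2}$.

**The Frobenius bound.** Let primes denote derivatives in $\psi$. Then $\nabla_yz=H'=-HW'H$. By (3) and (17),
$$
\|HW'H\|_F^2\le\sigma_{\max}(H)^2\sum_i(w_i')^2\|He_i\|_2^2\preceq h .
$$

**Order of $\gamma_k$.** We have $\gamma_1=\operatorname{tr}(HW')$ and $H'=-HW'H$. Hence $\gamma_k$ is a fixed linear combination of traces of products of the matrices $H^{1/2}W^{(k_a)}H^{1/2}$, where $k_a\ge1$ and $\sum_ak_a=k$. The first factor has nuclear norm at most
$$
\sum_iH_{ii}\,|w_i^{(k_1)}|\preceq h\,n^{1/2}h^{(k_1-1)/2}.
$$
Each remaining factor has operator norm $\preceq h^{k_a/2}$. Multiplying these bounds gives $|\gamma_k|\preceq n^{1/2}h^{(k+1)/2}$. ∎

### 5.2 The Stratified Block in §4

**Lemma 5.2.** *If $K/m\to\infty$ and $m/\log K\to\infty$, then (8) holds uniformly for $m\phi$ in any bounded set.*

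*Proof.* Put $\beta_0=\log3$, so that $b''(\beta_0)=3/16$ and $b'''(\beta_0)/b''(\beta_0)=-1/2$. Let $d_j$ be the difference between the success proportions in the $j$th pair of cells. These variables are independent, with $Ed_j^2=2b''(\beta_0)/m$ and $Ed_j^4=O(m^{-2})$. The inequalities of Hoeffding and Chebyshev give
$$
\max_j|d_j|=o_p(1),\qquad m\sum_jd_j^2=2Kb''(\beta_0)\{1+o_p(1)\}. \tag{18}
$$

Define
$$
G(s,d)=\min_\alpha\{b(s+\alpha)+b(s-\alpha)-\alpha d\}.
$$
By the implicit function theorem, $G$ is analytic near $(\beta_0,0)$. It is even in $d$, and
$$
G(s,d)=2b(s)-\frac{d^2}{4b''(s)}+d^4G_1(s,d)
$$
with $G_1$ analytic.

Let $T_1$ be the number of successes in the paired cells, and $T_2$ the number in the large cell. After maximizing over $\alpha$, the log-likelihood is $l_1(\beta+\phi)+l_2(\beta-\phi)$, where
$$
l_1(s)=sT_1-m\sum_jG(s,d_j),\qquad l_2(s)=sT_2-2Km\,b(s).
$$
Each total deviates from its mean by $O_p\{(Km)^{1/2}\}=o_p(K)$. By (18),
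$$
l_1'(\beta_0)=-\frac K2\,\frac{b'''(\beta_0)}{b''(\beta_0)}+o_p(K)=\frac K4+o_p(K),\qquad l_2'(\beta_0)=o_p(K).
$$
Uniformly for $m(s-\beta_0)$ in bounded sets, we also have
$$
l_i''(s)=-\tfrac38Km\{1+o_p(1)\},\qquad l_i'''(s)=O_p(Km)\qquad(i=1,2).
$$

The maximizer $\beta_\phi$ solves $l_1'(\beta+\phi)+l_2'(\beta-\phi)=0$. The expansions above and concavity give
$$
\beta_\phi=\beta_0+\frac{1+o_p(1)}{3m},\qquad\frac{d\beta_\phi}{d\phi}=-\frac{l_1''-l_2''}{l_1''+l_2''}=o_p(1).
$$
Substituting in $Q'(\phi)=l_1'(\beta_\phi+\phi)-l_2'(\beta_\phi-\phi)$, and in its derivative, proves the first two formulas in (8).

Finally, let $\iota(s,d)=b''(s+\alpha)+b''(s-\alpha)$, evaluated at the minimizer that defines $G(s,d)$. The information for $\alpha$ is diagonal, so taking a Schur complement gives
$$
\Gamma(\phi)=\sum_j\log\{m\,\iota(\beta_\phi+\phi,d_j)\}+\log(-l_1''-l_2'').
$$
As $(s,d)\to(\beta_0,0)$, we have $\partial\log\iota/\partial s\to-1/2$. By (18), the derivative of the sum is therefore $-\frac K2\{1+o_p(1)\}$. The derivative of the last term is $O_p(1)$, which proves the third formula. ∎

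## References

Barndorff-Nielsen, O. E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* 73, 307–322.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cakmak, S., Fraser, D. A. S., McDunnough, P., Reid, N. and Yuan, X. (1998). Likelihood centered asymptotic model exponential and location model versions. *J. Statist. Plann. Inference* 66, 211–222.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Fan, Y., Demirkaya, E. and Lv, J. (2019). Nonuniformity of p-values can occur early in diverging dimensions. *J. Mach. Learn. Res.* 20(77), 1–33.

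Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 983–1079.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17, 382–400.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pierce, D. A. and Peters, D. (1992). Practical use of higher order asymptotics for multiparameter exponential families. *J. R. Stat. Soc. B* 54, 701–737.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

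Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90, 533–549.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116, 14516–14525.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175, 487–558.

Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. *J. R. Stat. Soc. B* 82, 1349–1369.

Tang, Y. and Reid, N. (2022). Asymptotic behaviour of the modified likelihood root. arXiv:2201.04239. Published version: *Statistica Sinica* 35 (2025), 1559–1581.
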